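# EXCHANGEABLE FRAMES: WHEN THE GEOMETRIC PRIOR BOTTLENECK IS BAYES-OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Geometric Prior Bottleneck (GPB) ties a label-conditional Gaussian prior and a classifier to one orthonormal frame. Its mean readout is known to be Bayes-optimal under fixed isotropic posterior noise, and to have excess risk at most $2/\beta$ otherwise, where $\beta$ is the compression weight. The method itself, however, learns a diagonal covariance and the frame. We analyze this full objective. At every anchor scale $a$ and every $\beta>0$, the optimal mean readout is Bayes-optimal for all distributions if and only if the frame is *exchangeable*, meaning that relabeling the classes permutes its centered rows up to sign. For three or more classes, the worst-case excess risk is $\min\{1,a^2,a/\beta,a^4/\beta\}/(1+\beta)$, up to a factor depending only on the number of classes. Learning the frame does not remove the error: for an open dense set of posterior laws, no global minimizer is Bayes-optimal. A corrected readout restores optimality on every frame. For encoders with affine output layers, we also remove the compression threshold from GPB's anti-collapse theorem.

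## 1 INTRODUCTION

A compressed representation should keep the classes apart, and the decision read from it should be the best one available. Whether an objective meets these two demands can be tested on its population minimizers.

Information-bottleneck methods trade prediction against compression (Tishby et al., 2000), and the Conditional Entropy Bottleneck measures compression against a label-conditional reference (Fischer, 2020). Recent methods prescribe the geometry of that reference, using a simplex (Zhang et al., 2026) or, in GPB, an orthonormal frame that also serves as the classifier (Anonymous, 2027). The GPB paper addresses both demands. Its Theorem 2.2 rules out coincident class centers above a compression threshold. Its Theorem 2.3 shows that the mean readout is Bayes-optimal when the posterior noise is fixed and isotropic.

Yet the objective does not select isotropic noise. Each coordinate variance adapts to the curvature of the loss, in a way that depends on how the frame sits among the coordinate axes. General calibration results for multiclass losses (Blondel et al., 2020; Wang & Scott, 2024) assume symmetry among the classes, which this adaptation can destroy. Asymmetry alone need not move a decision boundary, so those results do not show failure either.

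We settle the question for every frame and every parameter value. Our contributions are:

1. a necessary and sufficient condition for Bayes optimality under learned diagonal covariance (Theorem 2.1);
2. the worst-case excess risk jointly in $a$ and $\beta$, which improves the order $\beta^{-1}$ to the sharp order $\beta^{-2}$ (Theorem 2.2);
3. a proof that jointly optimal frames generically fail, and that the order $\beta^{-2}$ is sharp for them too (Theorem 2.3);
4. guarantees valid on every frame, namely a Bayes-optimal corrected readout, anti-collapse without a threshold, and faster convergence to the conditional anchor (Theorem 2.4).

Appendix A.1 fixes notation, Appendix A.2 contains the proofs, and Appendix A.3 discusses related work and the origins of the techniques.

## 2 METHOD

### 2.1 Declaring symmetry in the frame

**The objective.** Let $Y\in\{1,\dots,K\}$ have posterior $\eta(x)$ in the simplex $\Delta$ and marginal $\pi$. A *frame* is a matrix $Q\in\mathbb R^{d\times K}$ with orthonormal columns $q_i$. The classification instance of GPB has prior $\mathcal N(aq_Y,\tau^2I)$ and uniform score priors. Rescaling the latent space gives $\tau=1$, so for general $\tau$ one reads $a/\tau$ for $a$ throughout.

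A model $w=(Q,\mu,\sigma)$ draws $Z\sim\mathcal N(\mu(X),\operatorname{diag}\sigma^2(X))$ and has objective $\mathcal L_\beta=\mathcal R+\beta\mathcal K$. Here $\mathcal R$ is the expected cross-entropy of $\operatorname{softmax}(aQ^\top Z)$, and the expected KL divergence to the prior is

$$\mathcal K(w)=\frac{a^2}{2}\mathbb E\big[1-\|\eta(X)\|^2\big]+\underbrace{\tfrac12\mathbb E\|\mu(X)-aQ\eta(X)\|^2}_{A(w)}+\underbrace{\mathbb E\,v(\sigma(X))}_{V(w)},$$

with $v(\sigma)=\frac12\sum_r(\sigma_r^2-1-\log\sigma_r^2)$. The *mean readout* predicts $\arg\max_i q_i^\top\mu(x)$, with ties broken arbitrarily. Its error minus the Bayes error is denoted by $\mathcal E_{\rm cls}$.

In Theorems 2.1–2.3, $\mu$ and $\sigma$ range over all measurable functions. Each frame then has an almost surely unique optimal encoder. Its logits $aQ^\top\mu(x)$ are a function $\theta_Q(\eta(x))$ of the posterior (Lemma A.1).

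**Exchangeable frames.** Center each row of $Q$ by subtracting the average of its $K$ entries. Call $Q$ *exchangeable* if every permutation of the $K$ coordinates preserves the multiset of centered rows, each taken up to sign.

Examples are the identity frame $[e_1,\dots,e_K]$, the $4\times4$ Hadamard frame, and every frame with $K=2$. For $K\ge3$, a uniformly random frame is almost surely not exchangeable: its centered rows have distinct norms, and no transposition fixes the first of them up to sign.

**Theorem 2.1** (Exact criterion for Bayes optimality). *Fix $d\ge K\ge2$, $a>0$, $\beta>0$ and a frame $Q$.*

(a) Sufficiency. *If $Q$ is exchangeable, then for all $\eta\in\Delta$ and all $i,j$,*
$$\operatorname{sign}\big(\theta_Q(\eta)_i-\theta_Q(\eta)_j\big)=\operatorname{sign}(\eta_i-\eta_j).$$
*Hence the optimal encoder has $\mathcal E_{\rm cls}=0$ for every distribution.*

(b) Necessity. *If $Q$ is not exchangeable, there is a nonempty open subset of $\Delta$ on which $\arg\max\theta_Q(\eta)$ and $\arg\max\eta$ are unique and different.*

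Part (a) extends the known guarantee to the learned, generally anisotropic, covariance. Part (b) is the main difficulty, because it allows no exceptional values of $a$ or $\beta$. The proof expands the optimal encoder far out along a decision boundary. The expansion diverges, and its high-order coefficients force the symmetry of the rows.

### 2.2 Limitations of unconstrained frames

The price of asymmetry is governed by

$$\Phi(a,\beta)=\frac{\min\{1,\ a^2,\ a/\beta,\ a^4/\beta\}}{1+\beta}.$$

**Theorem 2.2** (Sharp excess risk).

(a) Upper bound. *For all $K,d,a,\beta$, every frame and every distribution, the optimal encoder satisfies $\mathcal E_{\rm cls}\le\Phi(a,\beta)$.*

(b) Lower bound. *For each $K\ge3$ there is $c_K>0$ with the following property. For all $a,\beta>0$, there are a dimension $d$, a frame and a distribution whose optimal encoder satisfies $\mathcal E_{\rm cls}\ge c_K\Phi(a,\beta)$.*

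The bound $\Phi$ is strictly below the earlier $\min\{1,2/\beta\}$ at every parameter value.

GPB starts from the exchangeable identity frame and then trains it, so one might hope that optimal frames stay exchangeable. The global minimizers depend on the data only through the law $P$ of $\eta(X)$. We give these laws the weak topology.

**Theorem 2.3** (Jointly learned frames). *Fix $d\ge K\ge3$ and $a>0$, and minimize $\mathcal L_\beta$ over $(Q,\mu,\sigma)$.*

(a) Generic failure. *For every $\beta>0$, there is an open dense set of laws $P$ for which every global minimizer has $\mathcal E_{\rm cls}>0$.*

(b) Sharp order. *For $K=3$ there is $c>0$ such that, for every sufficiently large $\beta$, some law with seven atoms makes every global minimizer satisfy $\mathcal E_{\rm cls}\ge c/\beta^2$.*

These results are consistent with the GPB theorem. They show that its isotropy hypothesis cannot simply be dropped.

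### 2.3 What the objective learns on every frame

The optimal representation always determines the posterior, so a different readout can remove the error. Define

$$\hat\eta(x)=\frac{\beta\,Q^\top\mu(x)/a+\mathbb E[\operatorname{softmax}(aQ^\top Z)\mid X=x]}{1+\beta}.\tag{1}$$

A model is *center-collapsed* if $\mathbb E[\mu(X)\mid Y]$ is constant. As in the GPB paper, put $C_{\rm col}=\frac{a^2}{2}(1-\|\pi\|^2)$.

**Theorem 2.4** (Guarantees without symmetry). *Let $\beta>0$.*

(a) Corrected readout. *Suppose $\mathcal L_\beta(w)$ is within $\varepsilon$ of its infimum over all mean functions, at the same $Q$ and $\sigma$. Then*
$$\mathbb E\|\hat\eta(X)-\eta(X)\|^2\le\frac{(2\beta+a^2)\,\varepsilon}{a^2(1+\beta)^2}.$$
*In particular, $\arg\max\hat\eta$ is Bayes-optimal at every global minimizer.*

(b) Anti-collapse without a threshold. *Let a model class contain $w_0=(Q_0,\mu_0,\sigma_0)$ with $\gamma=C_{\rm col}-\mathcal K(w_0)>0$. Suppose each of its frames can be paired with any affine image of $\mu_0$ and any constant $\sigma$. Then every center-collapsed $w$ in the class satisfies*
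$$\mathcal L_\beta(w)-\inf\mathcal L_\beta\ \ge\ \frac{2\gamma(1+\beta)^2}{2\beta+a^2},$$
*where the infimum is over the class.*

(c) Strong-regularization limit. *If $\mathcal L_\beta(w)\le\mathcal L_\beta(Q,aQ\eta,\mathbf 1)+\varepsilon$, then*
$$A(w)+V(w)\le\frac{4a^2}{\beta^2}+\frac{2\varepsilon}{\beta}.$$

The closure condition in (b) holds for networks with affine mean and log-variance heads. Under it, the earlier requirement $\beta>\mathcal R(w_0)/\gamma$ is unnecessary. Part (c) has the same hypothesis as the earlier bound $(R_0+\varepsilon)/\beta$, where $R_0$ is the comparator's risk.

## 3 CONCLUSION AND LIMITATIONS

**Conclusion.** With learned diagonal covariance, the GPB mean readout is Bayes-optimal exactly on exchangeable frames. On other frames, including generically the learned ones, it makes errors whose worst-case order under strong compression is $\beta^{-2}$. Fixing an exchangeable frame or using Eq. (1) removes them.

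**Limitations.** The results concern population objectives, and no experiments are reported. They do not predict finite-sample accuracy, where the GPB ablations favor a trainable frame. Theorems 2.1–2.3 assume fully expressive encoders. In Theorem 2.2(b), the dimension $d$ depends on $a$ and $\beta$.

## A APPENDIX

### A.1 Notation

Symbols introduced within a proof are local to it.

| Symbol | Meaning |
|---|---|
| $\Lambda$, $p$, $J$ | log-sum-exp, its gradient (softmax), and its Hessian; $0\preceq J\preceq I/2$ and $\operatorname{tr}J\le1$ |
| $b_r\in\mathbb R^K$ | $a$ times row $r$ of $Q$, so that $\sum_rb_rb_r^\top=a^2I$ and $\lVert b_r\rVert\le a$ |
| $s_r$ | the variance $\sigma_r^2$ |
| $g_\sigma$ | logit noise $\sum_r\sigma_r\xi_rb_r$, with $\xi\sim\mathcal N(0,I_d)$ |
| $\Psi(\theta)$ | $\min_\sigma\{\mathbb E\Lambda(\theta+g_\sigma)+\beta v(\sigma)\}$ |
| $\bar p(\theta)$, $H(\theta)$ | $\mathbb Ep(\theta+g_\sigma)$ and $\mathbb EJ(\theta+g_\sigma)$ at the minimizing $\sigma$ |
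| $\Psi_0(\theta)$ | $\mathbb E\Lambda(\theta+g_{\mathbf 1})$, which is convex, symmetric and independent of $Q$ |

### A.2 Proofs and theoretical analysis

#### A.2.1 The conditional problem

**Lemma A.1.** *The function $\Psi$ is convex and real-analytic, with $\nabla\Psi=\bar p$. The minimizing variances are unique and satisfy*
$$s_r=(1+b_r^\top Hb_r/\beta)^{-1}.\tag{2}$$
*At posterior $\eta$, the optimal mean is $Q\theta/a$, where $\theta=\theta_Q(\eta)$ solves*
$$\eta=T(\theta):=\frac{\beta\theta/a^2+\nabla\Psi(\theta)}{1+\beta}.\tag{3}$$
*The map $T$ is a diffeomorphism of $\mathbb R^K$, and the optimum is analytic in $(Q,\eta)$.*

*Proof.* The function $\mathbb E\Lambda(\theta+g_\sigma)$ is jointly convex in $(\theta,\sigma)$ and is at least $\Lambda(\theta)$. It is analytic in $(Q,\theta,\sigma)$, since it integrates a function of linear growth against a nondegenerate Gaussian density. The function $v$ has positive definite Hessian and compact sublevel sets in $(0,\infty)^d$. Hence the minimizer is unique, and it is analytic by the implicit function theorem. Partial minimization preserves convexity, and the envelope theorem gives $\nabla\Psi=\bar p$.

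Gaussian integration by parts and stationarity in $\sigma_r$ give
$$\mathbb E[\xi_r\,b_r^\top p(\theta+g_\sigma)]=\sigma_r\,b_r^\top Hb_r=\beta(\sigma_r^{-1}-\sigma_r),\tag{4}$$
which is Eq. (2).

A component of $\mu$ orthogonal to the frame only increases the objective. Up to a term depending only on $\eta$, the conditional optimal value is therefore
$$\ell(Q,\eta)=\min_\theta\Big\{\Psi(\theta)-\eta^\top\theta+\frac\beta2\|\theta/a-a\eta\|^2\Big\}.\tag{5}$$
Its first-order condition is Eq. (3). Finally, $T$ is the gradient of a strongly convex analytic function, so it has an analytic inverse. □

Adding a multiple of $\mathbf 1$ to $\theta$ leaves $\sigma$, $\bar p$ and $H$ unchanged. Consequently
$$\Omega=T^{-1}(\operatorname{relint}\Delta)+\mathbb R\mathbf 1=T^{-1}(\operatorname{relint}\Delta+\mathbb R\mathbf 1)$$
is open. It contains $0$, because $T(a^2\mathbf 1/K)\in\operatorname{relint}\Delta$.

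#### A.2.2 The exact criterion

**Proof of Theorem 2.1(a).** Centering a row $b_r$ changes $\Lambda(\theta+g_\sigma)$ by a mean-zero variable. Changing its sign preserves the law of $g_\sigma$. Thus $\Psi$ depends only on the multiset of centered rows up to sign, and it is symmetric when $Q$ is exchangeable.

Monotonicity of $\nabla\Psi$, applied to $\theta$ and its image under the transposition $(i\,j)$, gives $(\theta_i-\theta_j)(\partial_i\Psi-\partial_j\Psi)\ge0$. The two partial derivatives agree when $\theta_i=\theta_j$. Now apply Eq. (3). □

The converse rests on the following rigidity statement.

**Proposition A.2.** *Let $K\ge3$. If $\partial_1\Psi=\partial_2\Psi$ on the hyperplane $\theta_1=\theta_2$, then the transposition $(1\,2)$ preserves the multiset of centered rows up to sign.*

**Proof of Theorem 2.1(b).** Since $Q$ is not exchangeable, $K\ge3$. Let $\Omega'$ be the dense open subset of $\Omega$ on which $\theta$ and $T(\theta)$ each have distinct coordinates. If their argmaxes differ at one point of $\Omega'$, continuity gives the required open set.

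Suppose instead that they agree on $\Omega'$. Take $\theta\in\Omega$ with $\theta_i=\theta_j$ larger than all other coordinates. Approaching $\theta$ within $\Omega'$ from each side gives $T_i(\theta)\ge T_j(\theta)$ and $T_j(\theta)\ge T_i(\theta)$. So $\partial_i\Psi=\partial_j\Psi$ on a nonempty open part of the hyperplane $\theta_i=\theta_j$, and by analyticity on all of it. Proposition A.2 then applies to every transposition. This makes $Q$ exchangeable, a contradiction. □

**Proof of Proposition A.2.** Put $k=K-1\ge2$. A star denotes the exchange of indices $1$ and $2$ in a vector or matrix.

*Step 1: expansion at infinity.* Let $u_r=(b_{r,i}-b_{r,K})_{i\le k}$. This vector determines the centered row linearly, so it suffices to show that the multiset $\{u_ru_r^\top\}$ is star-invariant.

Within this proof, $H$ denotes its upper-left $k\times k$ block. The full matrix annihilates $\mathbf 1$, so the quadratic form in Eq. (2) equals $u_r^\top Hu_r$. The noise differences $(g_i-g_K)_{i\le k}$ therefore have covariance $C_0+D(H)\preceq C_0$, where
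$$C_0=\sum_ru_ru_r^\top=a^2(I+\mathbf 1\mathbf 1^\top),\qquad D(H)=\sum_r\frac{u_ru_r^\top}{1+u_r^\top Hu_r/\beta}-C_0 .$$

For nonzero $m\in\mathbb N^k$, write $|m|=\sum_im_i$ and
$$c_m=\frac{(-1)^{|m|-1}(|m|-1)!}{m_1!\cdots m_k!},\quad \omega(m)=e^{m^\top C_0m/2},\quad f_m=c_m\omega(m),\quad E_m(H)=e^{m^\top D(H)m/2}.$$
The $c_m$ are the Taylor coefficients of $\log(1+\sum_ix_i)$, and $1/|m|\le|c_m|\le k^{|m|}$.

Set $y_i=e^{\theta_i-\theta_K}$ and $x_i=y_ie^{g_i-g_K}$. The entries of $p$ and $J$ arise by applying the operators $x_i\partial_{x_i}$ once or twice to $\log(1+\sum_ix_i)$. These entries have bounded derivatives of every order on the positive orthant. Taylor's theorem and the lognormal moment formula give, for each $N$ and as $y\to0$,
$$(\bar p_1-\bar p_2,\ H)=\sum_{1\le|m|\le N}f_my^mE_m(H)\,(m_1-m_2,\ mm^\top)+O(\|y\|^{N+1}).\tag{6}$$

Introduce indeterminates $t_m$ of weight $|m|$. Recursion on weight defines unique formal series without constant term by
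$$\hat H=\sum_mt_mE_m(\hat H)\,mm^\top,\qquad \nu=\sum_mt_mE_m(\hat H)(m_1-m_2).\tag{7}$$
For a series $G(t)$, let $G^\circ$ be the result of substituting $t_m=f_my^m$ and then $y_2=y_1$.

By induction on $N$ in Eq. (6), the substitution $t_m=f_my^m$ turns $\hat H$ and $\nu$ into the asymptotic expansions of $H$ and $\bar p_1-\bar p_2$. The hypothesis therefore gives
$$\nu^\circ=0.$$

Abbreviate $E_m=E_m(\hat H)$. Differentiating Eq. (7) gives
$$\frac{\partial\hat H}{\partial t_m}=E_m\,\mathcal M(mm^\top),\qquad \frac{\partial\nu}{\partial t_m}=E_m\,\big(m_1-m_2+U(m)\big).\tag{8}$$
Here $\mathcal M$ is the inverse of the linear operator $X\mapsto X-\sum_nt_n\,dE_n[X]\,nn^\top$, so its constant term is the identity. Also $U(m)=\sum_nt_n(n_1-n_2)\,dE_n[\mathcal M(mm^\top)]$ is a quadratic form in $m$ whose coefficients are series without constant term. Every coefficient of either series in Eq. (8) is a polynomial in $m$.

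*Step 2: high-order coefficients.* We prove the following claim.

> **Claim.** Let $G$ be $\nu$ or a polynomial in the entries of $\hat H$, and write
> $$B(m)=\Big(\frac{\partial G}{\partial t_m}+\frac{\partial G}{\partial t_{m^*}}\Big)^{\!\circ}=\sum_{l\in\mathbb N^k,\ l_2=0}B_l(m)\,y^l .$$
> If $G^\circ=0$ and $B\ne0$, then for some monomial order on the $y^l$, the lowest nonzero coefficient $B_l$ has degree at least four in $m$.

We first bound the coefficients of $G$. Let $N$ be large, set $t_m=0$ for $|m|>N$, and let the other $t_m$ be complex with $|t_m|\le N^{-k-5}$. On the ball $\|H\|\le N^{-2}$ we have $E_m=O(1)$ and $dE_m=O(N^2)$. On this ball, the map defining $\hat H$ in Eq. (7) has size $O(N^{-3})$ and Lipschitz constant $O(N^{-1})$. Its fixed point is thus holomorphic in $t$, and $G$ is bounded uniformly in $N$. By Cauchy's estimate, a monomial with $h$ factors, each of weight at most $N$, has coefficient $O(N^{(k+5)h})$ in $G$.

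Next we choose a direction. Put $e=e_1-e_2$. For $j\in\mathbb N$, call $(l,j)$ *active* if $B_l$ does not vanish identically on the hyperplane $m_2=j$. Choose $\lambda\in\mathbb R^k$ with $\lambda_2=0$ such that:

- its other coordinates are positive, rationally independent, and sum to one;
- for every active $(l,j)$, the top homogeneous part of the polynomial $n\mapsto B_l(n-l-je)$ on $\{n_2=0\}$ is nonzero at $\lambda$.

This is possible because only the zero sets of countably many nonzero homogeneous polynomials are excluded. Let $n\in\mathbb N^k$ satisfy $n_2=0$, $|n|=N$ and $n=N\lambda+O(1)$, and let $N\to\infty$.

A monomial $t_{m^1}\cdots t_{m^h}$ contributes to $[y^n]G^\circ$ only if $\sum_im^i=n-je$ for some $0\le j\le n_1$. In that case $\omega(n-je)=\omega(n)e^{-a^2j(n_1-j)}\le\omega(n)$. Let $L=N-\max_i|m^i|$. Then $h\le L+1$, and
$$\sum_{i<i'}(m^i)^\top C_0\,m^{i'}\ \ge\ \frac{a^2}2\Big(N^2-\sum_i|m^i|^2\Big)\ \ge\ \frac{a^2NL}2 .$$
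Hence $\prod_i|f_{m^i}|\le k^N\omega(n)e^{-a^2NL/2}$. There are at most $(N+1)^{k(L+1)}$ monomials with a given $L$. Those with $L\ge L_0$ thus contribute at most
$$\omega(n)\,k^N\sum_{L\ge L_0}N^{C(L+1)}e^{-a^2NL/2},$$
with $C$ independent of $L_0$. For any prescribed $\Gamma$, this is $O(\omega(n)e^{-\Gamma N})$ once the constant $L_0$ is large enough.

For $N>2L_0$, a monomial with $L<L_0$ has exactly one factor of weight above $N/2$. These monomials contribute exactly
$$\sum_{|l|<L_0}\ \sum_{j=0}^{n_1-l_1}f_m\,[y^l]\Big(\frac{\partial G}{\partial t_m}\Big)^{\!\circ},\qquad m=n-l-je .$$
Terms with $\min(m_1,m_2)\ge L_0$ have $\omega(m)\le\omega(n)e^{-a^2L_0(n_1-2L_0)}$. Their other factors are at most $k^N$ times a polynomial in $N$, so they too are negligible for large $L_0$. In the remaining terms, pair $m$ with $m^*$ and use $f_m=f_{m^*}$. This gives
$$0=[y^n]G^\circ=\sum_{|l|<L_0,\ j<L_0}f_{n-l-je}\,B_l(n-l-je)+O\big(\omega(n)e^{-\Gamma N}\big).\tag{9}$$

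Inactive terms in Eq. (9) vanish. For an active term, both $|c_{n-l-je}/c_n|$ and $|B_l(n-l-je)|$ are $e^{O(\log N)}$, the latter by the choice of $\lambda$. The term therefore has absolute value
$$|f_n|\,e^{-a^2N\kappa(l,j)+O(\log N)},\qquad \kappa(l,j)=|l|+l^\top\lambda+j\lambda_1 .$$
Take $\Gamma>a^2\min\kappa$, with the minimum over active pairs, and take $L_0$ large enough to include all minimizers. Since $|f_n|\ge\omega(n)/N$, a unique minimizer would dominate Eq. (9). So the minimum is attained at least twice.

We now determine when ties can occur. Suppose $\kappa(l,j)=\kappa(l',j')$. Rational independence gives
$$|l|-|l'|+l_i-l_i'+(j-j')\mathbf 1\{i=1\}=0\qquad(i\ne2).$$
Summing over $i\neq2$ gives $k(|l|-|l'|)=j'-j$. If $|j-j'|\le1$, then $k\ge2$ forces $(l,j)=(l',j')$. In particular, $\kappa(\cdot,0)$ defines a monomial order.

Let $B_{l_0}$ be the lowest nonzero coefficient in this order. Active pairs with $j\ge2$ have $\kappa(l,j)\ge\kappa(l_0,0)+2\lambda_1$. If $(l_0,0)$ or $(l_0,1)$ were active, every minimizer would have $j\le1$, and so the minimizer would be unique. Hence $B_{l_0}$ vanishes on $m_2=0$ and on $m_2=1$. Being star-invariant, it is divisible by $m_1m_2(m_1-1)(m_2-1)$. This proves the Claim.

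*Step 3: the formal covariance is symmetric.* Put $W(m)=\frac12m^\top\big(D(\hat H^\circ)-D(\hat H^\circ)^*\big)m$. For $G=\nu$, Eq. (8) gives
$$B(m)=E_{m^*}^\circ\Big[(e^{W(m)}-1)\big(m_1-m_2+U^\circ(m)\big)+U^\circ(m)+U^\circ(m^*)\Big].$$
The series $W$ and $U^\circ$ have no constant term, and $E^\circ_{m^*}$ has constant term one.

Suppose $W\ne0$. In any monomial order, the first product in the bracket has a nonzero cubic form as its lowest coefficient. All coefficients of the other two terms are quadratic forms, so they cannot cancel it. Thus $B\ne0$ and its lowest coefficient has degree at most three, contradicting the Claim.

Therefore $W=0$ and $E^\circ_m=E^\circ_{m^*}$. By Eq. (7), the coefficients of $\hat H^\circ$ lie in the space $\mathcal S$ of symmetric star-invariant matrices.

*Step 4: $\hat H^\circ$ satisfies no polynomial relation on $\mathcal S$.* Otherwise, let $R$ be a nonzero polynomial on $\mathcal S$ of least degree with $R(\hat H^\circ)=0$. Put $\Pi X=(X+X^*)/2$ and $G=R(\Pi\hat H)$. Then $G^\circ=0$, and
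$$B(m)=E^\circ_m\;dR(\hat H^\circ)\big[\Pi\mathcal M^\circ(mm^\top+m^*m^{*\top})\big].$$
If $B$ were nonzero, its lowest coefficient would be quadratic in every monomial order. So $B=0$ by the Claim.

The matrices $mm^\top+m^*m^{*\top}$ span $\mathcal S$. The restriction of $\Pi\mathcal M^\circ$ to $\mathcal S$ is invertible, since its constant term is the identity. Hence all partial derivatives of $R$ vanish at $\hat H^\circ$. As $R$ is nonconstant, this contradicts the minimality of its degree.

*Step 5: partial fractions.* By Step 3, the rational function $D(H)-D(H)^*$ vanishes at $\hat H^\circ$. Clearing denominators and applying Step 4 shows that it vanishes identically on $\mathcal S$:
$$\sum_r\frac{u_ru_r^\top-(u_ru_r^\top)^*}{\beta+u_r^\top Hu_r}=0 .$$
Group the rows by the linear form $H\mapsto u_r^\top Hu_r$ on $\mathcal S$. The reciprocal denominators of distinct groups are linearly independent, as restriction to a generic line through $0$ shows. So the numerators sum to zero within each group.

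Write $u=u_++u_-$ with $u_\pm^*=\pm u_\pm$. The linear form determines $\Pi(uu^\top)=u_+u_+^\top+u_-u_-^\top$, and hence determines $u_+$ and $u_-$ up to separate signs. A group therefore contains only copies of one matrix $uu^\top$ and of its star. If these two matrices differ, the vanishing sum makes their multiplicities equal. □

#### A.2.3 The sharp excess risk

**Proof of Theorem 2.2(a).** Fix $\eta$. Let $i$ be a Bayes class and $j\ne i$ the predicted class, so that $\theta_j\ge\theta_i$. Put $\phi=p_i-p_j$. By Eq. (3),
$$(1+\beta)(\eta_i-\eta_j)\le\mathbb E\phi(\theta+g_\sigma)\le1 .$$
Since $\Psi_0$ is symmetric and convex, $\mathbb E\phi(\theta+g_{\mathbf 1})\le0$. It remains to bound $\delta=\mathbb E\phi(\theta+g_\sigma)-\mathbb E\phi(\theta+g_{\mathbf 1})$.

*Interpolation bound.* Let $I\sim p$ and $f=e_i-e_j$. Direct differentiation gives
$$b^\top\nabla^2\phi\,b=\mathbb E\big[(f_I-\mathbb Ef_I)(b_I-\mathbb Eb_I)^2\big],$$
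whose absolute value is at most $2b^\top Jb$. The derivative of $\mathbb E\phi$ in $s_r$ is $\frac12\mathbb E[b_r^\top\nabla^2\phi\,b_r]$, and $\sum_rb_r^\top Jb_r\le a^2$. Interpolating the variances linearly and using Eq. (2), we get
$$|\delta|\le a^2\max_r(1-s_r)\le\min\{a^2,\ a^4/\beta\}.$$

*Entropy bound.* The inequality $-\log s\le1/s-1$, Eq. (4) and Cauchy–Schwarz give
$$2v(\sigma)\le\sum_r(\sigma_r^{-1}-\sigma_r)^2\le\beta^{-2}\sum_r\mathbb E(b_r^\top p)^2\le a^2/\beta^2 .$$
Here $v(\sigma)$ is the KL divergence between the two latent noise laws, and $|\phi|\le1$. Pinsker's inequality gives $|\delta|\le\sqrt{2v(\sigma)}\le a/\beta$.

Thus $\eta_i-\eta_j\le\Phi(a,\beta)$. Averaging over $X$ completes the proof. □

**Proof of Theorem 2.2(b).** All constants depend only on $K$.

*A Gaussian estimate.* Let $g_1,\dots,g_{K-1}\sim\mathcal N(0,a^2s')$ and $g_K\sim\mathcal N(0,a^2s)$ be independent, with $s,s'\in[\frac12,1]$. Let $\bar g$ be the average of the first $K-1$ variables. Then $U=\log\sum_{i<K}e^{g_i-\bar g}$ is positive and independent of $(\bar g,g_K)$.

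Let $f$ be the density of $g_K-\bar g$ plus an independent standard logistic variable. It is positive and even, with $f'<0$ on $(0,\infty)$. Since $p_K(g)$ is the logistic function of $g_K-\bar g-U$,
$$\mathbb EJ_{KK}(g)=\mathbb Ef(U),\qquad \partial_s\,\mathbb Ep_K(g)=-\tfrac{a^2}2\,\mathbb Ef'(U).$$

Both $\mathbb Ef(U)$ and $-\mathbb Ef'(U)$ are positive and continuous in $(a,s,s')$ for $a\in[0,1]$. As $a\to\infty$, the density $af(a\,\cdot)$ and its derivative converge uniformly to those of a centered Gaussian. Meanwhile $U/a$ converges to the maximum of $K-1\ge2$ Gaussians minus their average, which is almost surely positive. So $a\,\mathbb Ef(U)$ and $-a^2\mathbb Ef'(U)$ extend to positive continuous functions for $a\in[1,\infty]$.

Put $\kappa=\min\{a,a^2\}$. Compactness now gives $c>0$ with
$$a^2\,\mathbb EJ_{KK}(g)\ge c\kappa,\qquad \partial_s\,\mathbb Ep_K(g)\ge c\min\{1,a^2\}.\tag{10}$$

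*The frame.* Let $h=\lceil\kappa/\beta\rceil$ and $M=\lceil2/c\rceil$. Take the columns of $Q$ to be normalized indicators of disjoint blocks of coordinates. The first $K-1$ blocks have size $Mh$, and the last has size $h$.

At $\theta=a^2\mathbf 1/K$, uniqueness and symmetry give one optimal variance $s'$ on the first $K-1$ blocks and one variance $s$ on the last. By Eq. (2),
$$\frac1s=1+\frac{a^2H_{KK}}{h\beta},\qquad \frac1{s'}=1+\frac{a^2H_{11}}{Mh\beta}.$$

Consider a class $i$ whose block has variance $t$. Given the other noises, $J_{ii}$ is a logistic density in $g_i$. Hence $H_{ii}\le\min\{1/4,(a\sqrt{2\pi t})^{-1}\}$. Since $h\beta\ge\kappa$, the number $x=1/t-1$ satisfies $x\le1/4$ if $a\le1$, and $x\le\sqrt{(1+x)/(2\pi)}$ if $a\ge1$. In both cases $x\le1$. It follows that $s,s'\in[\frac12,1]$ and $a^2H_{11}\le\kappa$.

By Eq. (10),
$$s'-s=ss'\Big(\frac1s-\frac1{s'}\Big)\ge\frac{c\kappa}{8h\beta}\ge\frac c{16}\min\{1,\kappa/\beta\}.$$
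Raising $s$ to $s'$ would make $\mathbb Ep_K=1/K$. Using Eq. (10) again,
$$\bar p_1-\bar p_K\ge\frac1K-\bar p_K\ge\frac{c^2}{16}\min\{1,a^2\}\min\{1,\kappa/\beta\}=\frac{c^2}{16}(1+\beta)\,\Phi(a,\beta).$$

So $\eta=T(\theta)\in\operatorname{relint}\Delta$ satisfies $\eta_1-\eta_K\ge c^2\Phi/16$. Perturb $\theta$ slightly, preserving its sum, so that $\theta_K$ becomes its unique maximum. This yields an open set of posteriors on which the regret is at least $c^2\Phi/32$. Any law supported there proves the claim. □

#### A.2.4 Jointly learned frames

The frames of global minimizers are exactly the minimizers of $\int\ell(Q,\eta)\,dP(\eta)$ over the compact set of frames. We call them *optimal for $P$*.

**Proof of Theorem 2.3(a).** Let $r(Q,\eta)$ be the regret of the optimal mean readout under the most favorable tie-breaking. It is bounded and lower semicontinuous. Let $\mathcal F$ be the set of laws $P$ having an optimal frame with $\int r\,dP=0$. We show that $\mathcal F$ is closed and has empty interior.

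*Closedness.* Let $P_n\to P$ with $P_n\in\mathcal F$, and pass to a subsequence along which the corresponding frames converge to $Q$. Continuity of $\ell$ makes $Q$ optimal for $P$. The portmanteau theorem gives $\int r(Q,\cdot)\,dP=0$.

*A symmetry forced by an interior point.* Suppose $\mathcal F$ has an interior point $P$. After mixing in a little of the uniform law $\upsilon$, we may assume that $P$ dominates a positive multiple of $\upsilon$.

Let $h$ be a continuous function whose average over coordinate permutations is zero. For small $t$, the law $P_t=P+th\upsilon$ lies in $\mathcal F$ and has full support. By Theorem 2.1(b), it has an exchangeable optimal frame.

For exchangeable frames, $\ell(Q,\cdot)$ is symmetric, so $\int\ell\,dP_t$ does not depend on $t$. Hence a fixed exchangeable frame $Q$ that is optimal for $P$ is also optimal for every such $P_t$. Any directional derivative $\dot\ell(Q,\cdot)$ in the frame thus integrates to zero against every such $h$. Taking $h$ to be $\dot\ell$ minus its symmetrization shows that $\dot\ell$ is symmetric in $\eta$.

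*Rotating two rows.* The centered rows span $\mathbf 1^\perp$, which has dimension at least two. Choose rows $r,r'$ whose centered versions are independent, and rotate them by $\dot b_r=b_{r'}$, $\dot b_{r'}=-b_r$. Put $\zeta=b_r+\mathrm i\,b_{r'}\in\mathbb C^K$. The envelope theorem and Eq. (2) give
$$\dot\ell=(s_r-s_{r'})\,b_r^\top Hb_{r'}=-\frac{s_rs_{r'}}{4\beta}\operatorname{Im}\big[(\zeta^\top H\zeta)^2\big].$$
Since $T$ commutes with permutations, this expression is symmetric in $\theta$ on $\Omega$. By analyticity it is symmetric on $\mathbb R^K$.

Take distinct $i,j,l$ and $x,y>0$. Set $\theta_l=0$, $\theta_i=\log(\delta x)$, $\theta_j=\log(\delta y)$, and all other coordinates to $2\log\delta$. As $\delta\to0$, the variances tend to one. Eq. (6) holds for every frame and every reference class, and gives
$$H/\delta\to e^{a^2}\big[x(e_i-e_l)(e_i-e_l)^\top+y(e_j-e_l)(e_j-e_l)^\top\big].$$
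Therefore the polynomial
$$\operatorname{Im}\Big[\big(x(\zeta_i-\zeta_l)^2+y(\zeta_j-\zeta_l)^2\big)^2\Big]\tag{11}$$
does not depend on the ordered triple $(i,j,l)$.

*A contradiction in the plane.* By the choice of rows, some three of the points $\zeta_i$ form a nondegenerate triangle. Let $Z_1,Z_2,Z_3$ be the squares of its three complex side vectors. By Eq. (11), the numbers $\operatorname{Im}Z_i^2$ have a common value $\alpha$. Likewise the numbers $\operatorname{Im}Z_iZ_j$, for $i\ne j$, have a common value $\alpha'$.

The side vectors sum to zero, which implies $\sum_iZ_i^2=2\sum_{i<j}Z_iZ_j$. Hence $\alpha=2\alpha'$. The Gram matrix of the $Z_i$ under the real bilinear form $\operatorname{Im}(ZZ')$ is then $\alpha'(I+\mathbf 1\mathbf 1^\top)$. It is singular because $\mathbb C$ has real dimension two, so $\alpha'=0$.

The form is nondegenerate and vanishes on the span of the $Z_i$. The $Z_i$ are therefore real multiples of one another, so the sides are pairwise parallel or perpendicular. Two of the three must be parallel, which contradicts nondegeneracy of the triangle. □

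**Proof of Theorem 2.3(b).** Fix $a$ and $d$. Put $H_0=\nabla^2\Psi_0$ and $S_Q(\theta)=\sum_r(b_r^\top H_0(\theta)b_r)^2$.

*Expansion in $\beta^{-1}$.* All derivatives of $\Lambda$ are bounded. So Eq. (2) gives $s_r=1-b_r^\top H_0b_r/\beta+O(\beta^{-2})$, uniformly in $Q$ and $\theta$. Taylor expansion in the variances yields
$$\Psi=\Psi_0-\frac{S_Q}{4\beta}+O(\beta^{-2}),\qquad \nabla\Psi=\nabla\Psi_0-\frac{\nabla S_Q}{4\beta}+O(\beta^{-2}).\tag{12}$$
Let $\ell_0$ be Eq. (5) with $\Psi_0$ in place of $\Psi$; it does not depend on $Q$. Both problems are minimized at $\theta=a^2\eta+O(\beta^{-1})$. Hence
$$\ell(Q,\eta)=\ell_0(\eta)-\frac{S_Q(a^2\eta)}{4\beta}+O(\beta^{-2}).\tag{13}$$

*Frames preferred by the uniform posterior.* At $\eta=\mathbf 1/3$, the matrix $H_0$ is a positive multiple of the projection onto $\mathbf 1^\perp$. So $S_Q$ is proportional to the sum of the fourth powers of the norms of the centered $b_r$. These norms are at most $a$, and their squares sum to $2a^2$. The maximizers form the nonempty compact set $\mathcal Q$ of frames with exactly two nonzero centered $b_r$. These two vectors are orthogonal and have length $a$.

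*Their bias at a boundary.* Use orthonormal coordinates $x,y$ on $\mathbf 1^\perp$, along $(1,-1,0)$ and $(1,1,-2)$. The function $\Psi_0$ is even in $x$. On $x=0$ we therefore have $H_0=\operatorname{diag}(h_1(y),h_2(y))$, while $\partial_xH_0$ has zero diagonal and off-diagonal entry $h_1'(y)$. For centered rows $a(\cos\varphi,\sin\varphi)$ and $a(-\sin\varphi,\cos\varphi)$, this gives
$$\partial_xS_Q=a^4\,h_1'\,(h_1-h_2)\sin4\varphi .$$

As $y\to-\infty$, $h_1\to0$. As $y\to+\infty$, $h_2\to0$ and $h_1$ has a positive limit. So the analytic function $h_1'(h_1-h_2)$ is not identically zero. Choose $\eta^\circ=(t,t,1-2t)$ with $\frac13<t<\frac12$ such that it is nonzero at $a^2\eta^\circ$.

On the other two decision boundaries, $\varphi$ shifts by $\pm2\pi/3$, and the three resulting sines cannot all vanish. By compactness, there are $c>0$ and a neighborhood $\mathcal O$ of $\mathcal Q$ with the following property. Each $Q\in\mathcal O$ has an ordered pair $(i,j)$ such that $(\partial_i-\partial_j)S_Q\le-c$ at the permutation of $a^2\eta^\circ$ that ties $i$ and $j$.

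*The law.* Put mass $1-\epsilon$ on $\mathbf 1/3$, and mass $\epsilon/6$ on each permutation of $\eta^\circ+\frac{c}{16\beta^2}(1,-1,0)$. By Eq. (13), for a small fixed $\epsilon$ and all large $\beta$, every optimal frame lies in $\mathcal O$.

For such a frame, consider the atom with $\eta_i-\eta_j=c/(8\beta^2)$. If $\theta_i\ge\theta_j$ there, then $(\partial_i-\partial_j)\Psi_0\ge0$, and Eqs. (3) and (12) give
$$\frac{(1+\beta)c}{8\beta^2}\ge\frac{c}{4\beta}-O(\beta^{-2}).$$
This is false for large $\beta$. So the Bayes class $i$ is not predicted at this atom, and $\mathcal E_{\rm cls}\ge\epsilon c/(48\beta^2)$. □

#### A.2.5 Guarantees on every frame

**Proof of Theorem 2.4(a).** At fixed $x$, $Q$ and $\sigma$, let $F(\mu)$ be the conditional objective and $\bar p$ the expected softmax. The gradient
$$\nabla F=aQ(\bar p-\eta)+\beta(\mu-aQ\eta)$$
is $(\beta+a^2/2)$-Lipschitz. One pointwise gradient step therefore lowers $\mathcal L_\beta$ by at least $\mathbb E\|\nabla F\|^2/(2\beta+a^2)$, and this decrease is at most $\varepsilon$. The claim follows from $Q^\top\nabla F=a(1+\beta)(\hat\eta-\eta)$. □

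**Proof of Theorem 2.4(b).** We may assume $\mathcal L_\beta(w)<\infty$. At the frame $Q$ of $w$, write
$$\mathcal L_\beta=\mathbb E\,\phi(\mu(X),\sigma(X))-(1+\beta)\,\mathbb E\langle\mu(X),aq_Y\rangle+\beta a^2/2,$$
where $\phi(\mu,\sigma)=\mathbb E\Lambda(aQ^\top\mu+g_\sigma)+\beta\|\mu\|^2/2+\beta v(\sigma)$. The function $\phi$ is jointly convex, and its gradient in $\mu$ is $(\beta+a^2/2)$-Lipschitz.

If $\mathbb E[\mu(X)\mid Y]=c$, the linear term equals that of the constant mean $c$. Jensen's inequality then gives $\mathcal L_\beta(w)\ge\mathcal L_\beta(Q,c,\mathbb E\sigma)$.

Choose an orthogonal matrix $O$ with $OQ_0=Q$. Put $m=O(\mu_0-\mathbb E\mu_0)$, $N=\mathbb E\|m\|^2$ and $B=\mathbb E\langle m,aq_Y\rangle$. Bounding a second moment below by a variance gives $\mathcal K(w_0)\ge C_{\rm col}-B+N/2$. So $B\ge\gamma+N/2$, which implies $N>0$ and $B^2\ge2\gamma N$.

Since $\mathbb Em=0$, replacing $c$ by the feasible mean $c+tm$ changes the objective by at most
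$$-t(1+\beta)B+\tfrac12t^2(\beta+a^2/2)N .$$
The minimum over $t$ is at most $-2\gamma(1+\beta)^2/(2\beta+a^2)$. □

**Proof of Theorem 2.4(c).** The comparator's objective does not depend on its frame, so we use the frame of $w$. The conditional risk is convex in $(\mu,\sigma)$. At the comparator, its gradient has components $aQ(\mathbb Ep-\eta)$ and $\mathbb E[\xi_rb_r^\top(p-\mathbb Ep)]$. Its squared norm is at most
$$a^2\|\mathbb Ep-\eta\|^2+a^2\mathbb E\|p-\mathbb Ep\|^2=a^2\,\mathbb E\|p-\eta\|^2\le2a^2 .$$

Put $D=A(w)+V(w)$. Since $v(\sigma)\ge\frac12\|\sigma-\mathbf 1\|^2$, the mean squared distance from $(\mu,\sigma)$ to the comparator is at most $2D$. Convexity and Cauchy–Schwarz give $\mathcal R(w)\ge R_0-2a\sqrt D$. The hypothesis then yields
$$\beta D\le\varepsilon+2a\sqrt D\le\varepsilon+\beta D/2+2a^2/\beta,$$
which rearranges to the claim. □

### A.3 Related work

**Geometric conditional priors.** The closest work is Anonymous (2027). The objective, the KL decomposition, the collapse cost and the mean fixed-point equation at fixed covariance all come from that paper. The readout in Eq. (1) is obtained by solving that equation for $\eta$. Zhang et al. (2026) study a simplex prior and bound the information it retains. Table 1 compares the guarantees.

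*Table 1: Guarantees for the classification instance of GPB.*

| Question | Anonymous (2027) | This paper |
|---|---|---|
| Bayes-optimal mean readout | sufficient condition, at fixed isotropic noise | exact condition, at learned diagonal noise |
| Excess risk at the optimum | $\min\{1,2/\beta\}$ | $\Phi(a,\beta)$, sharp in $a$ and $\beta$ |
| Jointly learned frame and covariance | Bayes optimality not determined | generic failure; corrected readout optimal |
| Collapse excluded | $\beta>\mathcal R(w_0)/\gamma$ | all $\beta>0$, given affine heads |
| Anchor mismatch $A+V$ | $(R_0+\varepsilon)/\beta$ | $4a^2/\beta^2+2\varepsilon/\beta$ |

**Calibration of symmetric losses.** Order preservation by gradients of symmetric convex functions is standard; see Blondel et al. (2020, Proposition 1), and Wang & Scott (2024) for calibration of permutation-equivariant losses. Theorem 2.1(a) applies this idea after the covariance has been minimized out. Theorem 2.1(b) runs in the opposite direction, deducing symmetry from calibration.

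**Diagonal Gaussian posteriors.** Convexity in the mean and scale, and the stationarity equation (2), are familiar from Gaussian variational inference (Opper & Archambeau, 2009; Challis & Barber, 2013). In autoencoders, diagonal covariance is known to break rotational invariance and to favor axes that diagonalize the decoder's curvature (Rolinek et al., 2019; Kumar & Poole, 2020; Kalinin, 2026). Eq. (13) is an instance of that mechanism, and Theorem 2.3 establishes its effect on classification decisions.

**Divergent series.** Step 2 of Proposition A.2 uses the principle that a composition of rapidly growing series is dominated by terms with one large factor. This principle is due to Bender (1975), and Borinsky (2018) organized it into a derivation for factorially growing series. The multivariate form needed here, with growth $e^{m^\top C_0m/2}$, is proved directly above. The least-degree argument in Step 4 is a standard device in proofs of algebraic independence.
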